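# On the Global Convergence of Broyden's Method for Nearly Linear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moré and Trangenstein proved that Broyden's method, with full steps and a modification that keeps its matrices nonsingular, solves every nonsingular linear system from every starting point and starting matrix. We ask how much nonlinearity this theorem can bear. In one dimension the unmodified method converges globally for all functions with slopes in $[m,M]$, $m>0$, if and only if $M/m<3+\sqrt5$. In two or more dimensions there is no such margin: for every $\epsilon>0$ it can cycle on a smooth mapping with $\|F'-I\|\le\epsilon$, even when started from the exact Jacobian, and the shortest cycles have length of order $\epsilon^{-2}$. In three or more dimensions Powell's determinant safeguard does not prevent divergence. Global and $Q$-superlinear convergence does persist, in every dimension, if the relative deviations from one affine mapping on the dyadic shells around the root have a small sum of squares. The exponent two cannot be increased.

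## 1. Introduction

Consider Broyden's [2] method, with full steps, for a system $F(x)=0$, where $F:R^n\to R^n$. Moré and Trangenstein [13, Theorem 3.2] showed that if $F$ is affine and nonsingular, then a simple modification of the method converges $Q$-superlinearly from any $x_0$ and any nonsingular $B_0$. They also gave a scalar function on which the method cycles with period four [13, Example 3.3]. In this paper we study the ground between the theorem and the example: how close to affine must $F$ be for global convergence to survive?

For the classical methods the answer is easy. If $\|F'(x)-I\|\le\epsilon<1/3$ for all $x$, then both Newton's method and the iteration $x_{k+1}=x_k-F(x_k)$ converge from every starting point. One might expect the same of Broyden's method for small $\epsilon$.

In Section 3 we show that this is so for $n=1$, and that the cycle of Moré and Trangenstein marks the exact threshold. In Section 6, using tools prepared in Section 5, we show that it is false for every $n\ge2$ and every $\epsilon>0$. For $n\ge3$ it remains false when Powell's safeguard on the determinant is imposed.

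The right measure of nonlinearity turns out to be a sum of squares over all scales. In Section 4 we prove global and $Q$-superlinear convergence when this sum is below a constant independent of $n$. We also prove that every cycle has length at least of order $\epsilon^{-2}$. The examples of Section 6 show that both results are sharp up to constant factors. Section 7 extends the convergence theorem to Powell's symmetric update.

As far as we know, convergence of the full-step method from arbitrary $x_0$ and $B_0$ has been established, for $n\ge2$, only for affine mappings. In that case Gay [6] showed that the unmodified method, when defined, terminates within $2n$ steps. The nonlinear results of Broyden, Dennis and Moré [3], and the explicit rates of Lin, Ye and Zhang [12], require both $x_0$ and $B_0$ to be accurate. The global results of Griewank [7] and of Li and Fukushima [11] use a line search. Square-summable secant errors are a familiar route to superlinear convergence; see [11] and, for the BFGS method, [1]. The new point in Section 4 is that they also force convergence, although the iterates may revisit each scale many times. For $n=1$, Kahan [8] relates the convergence of the secant method on an interval to that of Newton's method, and Garijo and Jarque [5] study its cycles for polynomials.

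We write $\|\cdot\|$ for the Euclidean norm and the corresponding operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_1,\dots,e_n$ for the coordinate vectors. A sequence that stops at the root is regarded as convergent.

## 2. Broyden's Method

Given $x_0$ and a nonsingular $B_0$, the method is

$$x_{k+1}=x_k-B_k^{-1}F(x_k),\qquad B_{k+1}=B_k+\theta_k\frac{(y_k-B_ks_k)s_k^T}{\|s_k\|^2},\tag{2.1}$$

where $s_k=x_{k+1}-x_k$ and $y_k=F(x_{k+1})-F(x_k)$. As in [13], the parameters may be chosen in any way such that

$$B_{k+1}\text{ is nonsingular},\qquad|\theta_k-1|\le\hat\theta<1.\tag{2.2}$$

The *unmodified* method has $\theta_k\equiv1$. *Powell's safeguard* [14], in the form given in [13], fixes $\sigma\in(0,1)$ and takes $\theta_k$ closest to one such that

$$|\det B_{k+1}|\ge\sigma|\det B_k|.\tag{2.3}$$

This choice satisfies (2.2) with $\hat\theta=\sigma$.

We compare $F$ with an affine mapping by writing

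$$F(x^*+x)=A\,(x+g(x)),\qquad A\text{ nonsingular},\quad g(0)=0.\tag{2.4}$$

One measure of nonlinearity is the Lipschitz constant of $g$. The other is

$$\Omega=\Big(\sum_{j=-\infty}^{\infty}\omega_j^2\Big)^{1/2},\qquad\omega_j=\sup\Big\{\frac{\|g(x)\|}{\|x\|}:2^j\le\|x\|<2^{j+1}\Big\}.\tag{2.5}$$

Multiplying $F$ and $B_0$ on the left by $A^{-1}$ does not change the iterates. Except in Section 7, we therefore assume in the proofs that $A=I$ and $x^*=0$. Set

$$r_k=\frac{\|x_{k+1}+g(x_{k+1})\|}{\|s_k\|},\qquad d_k=\frac{\|g(x_{k+1})-g(x_k)\|}{\|s_k\|},\qquad K=\frac2{1-\hat\theta}.$$

The following is the usual Frobenius norm estimate, with the nonlinear term kept in squared form.

**LEMMA 2.1.** *If (2.1) and (2.2) generate an infinite sequence, then for every $N$,*

$$\sum_{k<N}(r_k^2-K^2d_k^2)\le\frac{2\|B_0-I\|_F^2}{1-\hat\theta^2}.\tag{2.6}$$

*Proof.* Let $E_k=B_k-I$, $u=s_k/\|s_k\|$, $w=(y_k-s_k)/\|s_k\|$ and $v=w-E_ku$. Then $\|w\|=d_k$, $\|v\|=r_k$ and $E_{k+1}=E_k+\theta_kvu^T$. Hence

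$$\|E_{k+1}\|_F^2-\|E_k\|_F^2=2\theta_k\langle w,v\rangle-\theta_k(2-\theta_k)\|v\|^2.$$

For $|\theta-1|\le\hat\theta$ we have

$$2\theta\langle w,v\rangle-\theta(2-\theta)\|v\|^2\le\frac{2\theta}{2-\theta}\|w\|^2-\frac{\theta(2-\theta)}2\|v\|^2\le\frac{1-\hat\theta^2}2\big(K^2\|w\|^2-\|v\|^2\big).\tag{2.7}$$

Summing over $k$ gives (2.6). ∎

## 3. Broyden's Method in One Dimension

For $n=1$ the unmodified method is the secant method. Suppose that

$$0<m\le\frac{f(x)-f(y)}{x-y}\le M,\qquad x\ne y.\tag{3.1}$$

Every step reduces the error if $M/m<2$, but convergence persists well beyond this point.

**THEOREM 3.1.** *The unmodified method converges to the zero of $f$, for every $f$ satisfying (3.1), every $x_0$ and every $B_0\ne0$, if and only if $M/m<3+\sqrt5$.*

*Proof.* Let $f$ be odd, with slope $(3+\sqrt5)/2$ on $[0,\sqrt5-2]$ and slope $1/2$ beyond. It takes the values prescribed in [13, Example 3.3], and the method cycles through $1,\ \sqrt5-2,\ -1,\ 2-\sqrt5$. Thus the condition is necessary.

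For sufficiency, let $m=1$ and $f(0)=0$, and suppose that no iterate is zero. Put $c=M-1$, $q=1-1/M$ and $\phi(x)=|f(x)|-|x|$. Then $0\le\phi(x)\le c|x|$, and $\phi$ is nondecreasing in $|x|$ on each half-line. For $k\ge1$ and $i\in\{k-1,k\}$ we have $x_{k+1}=x_i-f(x_i)/B_k$ with $1\le B_k\le M$. Hence

$$|x_{k+1}|\le q|x_i|\ \text{ if }x_{k+1}x_i>0,\qquad|x_{k+1}|\le\phi(x_i)\ \text{ if }x_{k+1}x_i<0.$$

Call $k$ an *overshoot* if $x_{k-1}$ and $x_k$ have one sign and $x_{k+1}$ has the other. If $k$ is not an overshoot, then $|x_{k+1}|$ is at most $q$ times the modulus of the latest iterate of the same sign. We may therefore assume that there are infinitely many overshoots.

Let $k<l$ be consecutive overshoots, say with $x_k>0$. Put $U=\phi(x_k)>0$ and $U'=\phi(x_l)$. The iterates $x_k,\dots,x_l$ lie in $[-U,x_k]$. If $x_l>0$, then $x_l\le qx_k$ and $U'\le U$.

If $x_l<0$, let $x_j$ be the last positive iterate before $x_l$, so that $k\le j\le l-2$. Write

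$$P=x_j,\quad X=|x_{j+1}|,\quad Z=|x_{j+2}|,\quad V=\phi(x_j),\quad V'=\phi(x_{j+1}).$$

Then $X,V\le U$, $P\ge V/c$, $V'\ge U'$ and $Z\ge|x_l|\ge U'/c$. The secant formula gives

$$XV=Z(P+X+V+V')+PV'\ge\frac{U'}c\Big(X+\Big(2+\frac1c\Big)V+U'\Big).$$

The equality shows that $XV>0$. Dividing by $XV$, we find that $t=U'/U$ satisfies

$$t\,(3+1/c+t)\le c.$$

The condition $M<3+\sqrt5$ is the same as $c<4+1/c$. Thus $t\le t_0$ for some $t_0<1$ that depends only on $c$.

In both cases $U'\le U$ and $|x_l|\le\max\{U,q|x_k|\}$. If the second case occurs infinitely often, then $U\to0$, and hence $x_k\to0$ along the overshoots. Otherwise $x_k\to0$ along the overshoots directly, and $U\le c|x_k|\to0$. The intervals containing the remaining iterates therefore shrink to zero. ∎

With $A=(m+M)/2$ in (2.4), the condition says that the Lipschitz constant of $g$ is less than $(3+2\sqrt5)/11=0.679\ldots$.

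## 4. Broyden's Method for Nearly Linear Equations

The next result reduces to Theorem 3.2 of [13] when $g=0$. It places no restriction on $x_0$, $B_0$ or $n$, and does not require $F$ to be continuous.

**THEOREM 4.1.** *Let $F$ have the form (2.4) with $\Omega\le(1-\hat\theta)/20$. Then for every $x_0$ and every nonsingular $B_0$, the method (2.1), (2.2) converges $Q$-superlinearly to $x^*$.*

*Proof.* We have $\Omega\le1/20$ and $K\Omega\le1/10$. In particular, $0$ is the only zero of $F$, and we may assume that it is never reached. Call step $k$ *halving* if $\|x_{k+1}\|\le\|x_k\|/2$.

If step $k$ is not halving, then $\|s_k\|\le\|x_k\|+\|x_{k+1}\|<3\|x_{k+1}\|$. Moreover,

$$r_k\|s_k\|\ge0.95\,\|x_{k+1}\|,\qquad Kd_k\|s_k\|\le0.3\,\|x_{k+1}\|.$$

Therefore

$$r_k^2-K^2d_k^2\ge(0.95^2-0.3^2)/9>0.0902.\tag{4.1}$$

If step $k$ is halving, and $j(k)$ is the index of the shell in (2.5) that contains $x_k$, then

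$$d_k\le\frac{\omega_{j(k)}\|x_k\|+\omega_{j(k+1)}\|x_{k+1}\|}{\|x_k\|-\|x_{k+1}\|}\le2\omega_{j(k)}+\omega_{j(k+1)}.$$

During a run of consecutive halving steps the indices $j(k)$ decrease strictly. By Minkowski's inequality, the sum over any such run satisfies

$$K^2\sum d_k^2\le9K^2\Omega^2\le0.09.\tag{4.2}$$

Suppose that $b$ of the first $N$ steps are not halving. The others form at most $b+1$ runs, so the left side of (2.6) is at least $0.0902\,b-0.09\,(b+1)$. Thus $b$ is bounded independently of $N$, and eventually all steps are halving.

It now follows from (4.2) that $\sum d_k^2<\infty$, and from (2.6) that $\sum r_k^2<\infty$. For large $k$,

$$\|x_{k+1}\|\le r_k\|s_k\|/0.95\le2r_k\|x_k\|,$$

and $r_k\to0$. ∎

*Example 4.2.* Suppose that $\|g(x)\|\le\min\{\gamma\|x\|^2,D\}$. The $\omega_j$ are at most $(\gamma D)^{1/2}$, and their bounds decay geometrically on both sides of the radius $(D/\gamma)^{1/2}$. Summation gives $\Omega^2\le(11/3)\gamma D$. Hence Theorem 4.1 applies whenever $(\gamma D)^{1/2}\le(1-\hat\theta)/40$.

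Note that $\Omega<\infty$ ties the behavior of $F$ at the root and at infinity to the same matrix $A$. If we assume only that $g$ has a small Lipschitz constant, Lemma 2.1 still excludes short cycles.

**THEOREM 4.3.** *Let $g$ in (2.4) have Lipschitz constant at most $\epsilon<1$. If (2.1) and (2.2) generate an infinite sequence $\{x_k\}$ that is eventually periodic with period $N$, then*

$$N\ge\frac{(1-\hat\theta)^2(1-\epsilon)^2}{16\,\epsilon^2}.$$

*Proof.* If $\|F(x_{k+1})\|$ is maximal on the cycle, then

$$(1-\epsilon)\|s_k\|\le\|y_k\|\le2\|F(x_{k+1})\|,$$

so $r_k\ge(1-\epsilon)/2$. Each period therefore adds at least $(1-\epsilon)^2/4-NK^2\epsilon^2$ to the left side of (2.6). This quantity cannot be positive. ∎

## 5. Prescribing the Iterates

We construct our examples by choosing the iterates first and interpolating afterward, as in Dai's [4] example for the BFGS method. In this section and the next, $\theta_k\equiv1$.

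Given points $x_k$ with $s_k=x_{k+1}-x_k\ne0$, attach to $x_k$ the *factor*

$$T_k=I+\frac{s_{k+1}s_k^T}{\|s_k\|^2},\qquad\det T_k=1+\frac{\langle s_k,s_{k+1}\rangle}{\|s_k\|^2}.$$

If the factors are nonsingular, then any initial matrix determines

$$B_{k+1}=B_kT_k^{-1},\qquad f_k=-B_ks_k,\qquad g_k=f_k-x_k.\tag{5.1}$$

Since $B_k=B_{k+1}T_k$, we have

$$B_{k+1}=B_k+f_{k+1}s_k^T/\|s_k\|^2.\tag{5.2}$$

Consequently, if the initial matrix is nonsingular and $F(x_k)=f_k$, then Broyden's method generates exactly these $x_k$ and $B_k$. This is the known product form of the method [9, Chapter 7], read in reverse.

Fix $\eta\in(0,1/3]$. Data $(x_i,g_i)$ are *admissible* if, after the pair $(0,0)$ is adjoined, the points are distinct and

$$\|g_i-g_j\|<\eta\|x_i-x_j\|,\qquad i\ne j.\tag{5.3}$$

**LEMMA 5.1.** *Let the data be admissible, and let the mutual distances of the points, including the origin, be bounded away from zero. Then there is a $C^\infty$ mapping $F(x)=x+g(x)$ with $\|g'\|\le3\eta$, $F(x_i)=f_i$ and $F'(x_i)=I$, such that $g$ vanishes outside the balls $\|x-x_i\|<\|x_i\|/2$.*

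*Proof.* Let $15\rho$ be a positive lower bound for the distances. Put $g=g_i$ on the ball of radius $\rho$ about $x_i$, and put $g(x)=0$ if $\|x-x_i\|\ge2\|x_i\|/5$ for all $i$. This function has Lipschitz constant at most $3\eta$. By Kirszbraun's theorem [10], it extends to $R^n$ with the same constant. Now convolve with a smooth probability density supported in the ball of radius $\rho/2$. ∎

A *chain* $X$ is a list $x_1,\dots,x_m$ of $m\ge2$ distinct nonzero points such that, with $x_{m+1}=0$, the factors $T_1,\dots,T_{m-1}$ are nonsingular. Put

$$W(X)=T_1^{-1}\cdots T_{m-1}^{-1}.$$

The chain is *admissible for* a matrix $B$, possibly singular, if (5.1) with $B_1=B$ gives admissible data. This is an open condition on $(B,X)$. We say that $X$ *carries* $B$ to $BW(X)$, and that $X$ is *regular* if the derivative of $W$ at $X$ is onto. None of these notions changes when $X$ is multiplied by a positive scalar.

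Chains are joined by placing them at widely different scales. Two observations will be used repeatedly.

**(S1)** Let $p,\ \lambda y_1,\dots,\lambda y_m,\ \lambda^2q,\ \lambda^2q'$ be consecutive points. Here $Y=(y_i)$ is a chain, and $p,q,q'$ are smooth in $\lambda$ with $p(0)\ne0$. The factors attached to $p$ and $\lambda y_m$ are $I+O(\lambda)$, and those in between tend to the factors of $Y$. The ordered product of the inverses of these factors extends to a smooth function of $(\lambda,Y)$, equal to $W(Y)$ at $\lambda=0$. If the matrix at $p$ tends to $B$, then the data at the points $\lambda y_i$, divided by $\lambda$, tend to the data that $Y$ receives from $B$.

**(S2)** Let the data consist of groups at distinct scales $\lambda^i$. Suppose that each group, divided by its scale, is one of finitely many finite data sets that tend to admissible limits as $\lambda\to0$. Then the whole set is admissible for small $\lambda>0$. Indeed, for points in different groups, the quotient in (5.3) tends to the quotient for the larger point and the origin.

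Let $\delta=\eta/3$. Call $v$ *good* for $B$ if $\|(B-I)v\|<\delta\|v\|$. A *move* from $B$ replaces $B$ by $B(I+vw^T)$, where $v$ and $w$ are good for $B$ and $\|v\|\|w\|<\delta/2$. The *product* of a succession of moves is the product of the matrices $I+vw^T$.

**LEMMA 5.2.** (a) *For each move from $B$ there is a two-point chain $X$, admissible for $B$ and smooth in $(v,w)$, with $W(X)=I+vw^T$. Its factor has determinant within $\delta$ of one.*

(b) *If $B$ has a good vector, then there are $2n$ successive moves from $B$ whose product is $I$, and for which the derivative of the product with respect to the vectors $v$ is onto.*

*Proof.* (a) Write $(I+vw^T)^{-1}=I+au^T$ with $u=w/\|w\|$. Then $a$ is a nonzero multiple of $v$, and $\|a\|<\delta\le1/4$. The chain $(u+a,\,a)$ has factor $I+au^T$, and

$$g_1=(B-I)u-a,\qquad g_2=\frac{(B-I)a-\langle u,a\rangle a}{1+\langle u,a\rangle}.$$

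Thus $\|g_1\|<2\delta$ and $\|g_2\|<(8/3)\delta\|a\|$. Since $\|x_1\|\ge3/4$ and $\|x_1-x_2\|=1$, all three quotients in (5.3) are less than $8\delta/3$.

(b) Let $z$ be good. The good vectors form an open set, so they contain a basis $w_1,\dots,w_n$. For small $t>0$, multiplication by $I+tzw_i^T$ and then by its inverse are both moves. Perform these $n$ pairs in turn. Replacing $tz$ by $tz+a$ in the first move of the $i$th pair changes the product by $aw_i^T/(1+t\langle z,w_i\rangle)$. These matrices span all matrices of order $n$. ∎

A *route* from $B$ is a list of chains $X_1,\dots,X_l$, each admissible for the matrix to which its predecessors carry $B$. Its product is $W=W(X_1)\cdots W(X_l)$. By Lemma 5.2, successive moves form a route.

**LEMMA 5.3.** *Suppose that a route from $B$ has product $W$ and that $BW$ has a good vector. Then there is a regular chain $Y$, admissible for $B$, with $W(Y)=W$ and with $4n$ more points than the route. If the route consists of moves, then the factors of $Y$ can be taken to have determinants within $2\delta$ of one.*

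*Proof.* Append the moves of Lemma 5.2(b). The product is still $W$, and its derivative with respect to the points of the chains is now onto. Form the single list $X_1,\lambda X_2,\lambda^2X_3,\dots$. As in (S1), its matrix is a smooth function of $\lambda$ and the $X_i$, and at $\lambda=0$ it equals the product of the $W(X_i)$.

By the implicit function theorem, for small $\lambda>0$ we can perturb the $X_i$ by $O(\lambda)$ so that this matrix is exactly $W$. The derivative remains onto, and (S2) gives admissibility. Each factor is close either to $I$ or to a factor of one of the $X_i$. ∎

**LEMMA 5.4.** *Let $W(\tau)$, $0\le\tau\le1$, be a continuous path of nonsingular matrices with $W(0)=I$. If each $BW(\tau)$ has a good vector, then $W(1)$ is the product of finitely many successive moves from $B$.*

*Proof.* The conditions that define a move are open. By Lemma 5.2(b), each $\tau_0$ therefore has a neighborhood such that, for $\tau$ and $\tau'$ in it, $W(\tau)^{-1}W(\tau')$ is the product of $2n$ moves from $BW(\tau)$. The result follows from the compactness of $[0,1]$. ∎

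## 6. Failure of Global Convergence

Moves change the matrix slowly while the iterates approach the root. We use them to reach a matrix from which a very long step can be taken, and then to repair the matrix afterward.

**THEOREM 6.1.** *There is an absolute constant $C$ with the following property. For every $n\ge2$ and $\epsilon\in(0,1)$, each of (a) and (b) holds for some $C^\infty$ mapping $F:R^n\to R^n$ that equals the identity near the origin and outside a bounded set, and satisfies $\|F'(x)-I\|\le\epsilon$ for all $x$.*

(a) *For suitable $x_0$ and $B_0$, the unmodified method is well defined and cycles with period at most $C\epsilon^{-2}$. At most $C\epsilon^{-2}$ of the numbers $\omega_j$ are nonzero.*

(b) *For a suitable $x_0$, the unmodified method with $B_0=F'(x_0)=I$ is well defined and enters a cycle after finitely many steps.*

*Proof.* Let $\eta=\epsilon/3$. It suffices to construct admissible data in the plane. We can then embed the points in $R^n$, replace $B_k$ by $\operatorname{diag}(B_k,I)$, and apply Lemma 5.1.

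Let $h>0$ be small in comparison with $\delta$. The constants in the $O$-terms of Steps 1 and 2 are absolute. Put

$$S=\begin{pmatrix}1&1/h\\0&1\end{pmatrix},\qquad D=\begin{pmatrix}1&0\\0&h\end{pmatrix},\qquad\tilde x=D^{-1}x,\qquad\tilde B=D^{-1}BD.$$

If $\tilde s_k=(\alpha_k,\beta_k)$, then (5.2) becomes

$$\tilde B_{k+1}=\tilde B_k+\tilde f_{k+1}\,\frac{(\alpha_k,\ h^2\beta_k)}{\alpha_k^2+h^2\beta_k^2}.\tag{6.1}$$

*Step 1: the long step.* For small $\lambda>0$ let $\rho=\lambda^2$, $B_0=S$, and

$$x_0=\rho(1,-h),\quad x_1=\rho(0,-h),\quad x_2=(1,-h),\quad x_3=(2,-4h).$$

Then $\det T_0=1-1/\rho\ne0$, and (5.1) gives

$$B_1=S-\frac{Ss_1e_1^T}{1-\rho},\qquad g_0=\rho\,(0,h),\qquad g_1=\rho\Big(\frac\rho{1-\rho},\,0\Big).$$

Divided by $\rho$, the data at $x_0$ and $x_1$ tend to an admissible limit if $h<\eta$.

Define $B_2$ and $f_2$ by (5.1). Next prescribe $f_3=(2,0)$, define $B_3$ by (5.2), and set $x_4=x_3-B_3^{-1}f_3$. Then $B_2=B_3T_2$, so (5.1) again holds. The point $x_5$ will be $\lambda$ times a bounded vector, and it determines $B_4$ and $f_4$.

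All these quantities extend smoothly to $\lambda=0$. There, their scaled versions are rational functions of $h^2$, regular at $h=0$. Up to $O(h^2)$ they are as follows.

| $k$ | $\tilde x_k$ | $\tilde f_k$ | columns of $\tilde B_k$ |
|---|---|---|---|
| 1 | $(0,0)$ | $(0,0)$ | $(1,1),\ (1,1)$ |
| 2 | $(1,-1)$ | $(1,1)$ | $(2,2),\ (1,1)$ |
| 3 | $(2,-4)$ | $(2,0)$ | $(4,2),\ (1,1)$ |
| 4 | $(1,-2)$ | $(1,0)$ | $(3,2),\ (1,1)$ |

The table is checked from (6.1) and $\tilde B_k\tilde s_k=-\tilde f_k$, with $h=0$ and $x_5=0$. The determinants of $T_1$, $B_3$ and $T_3$ are all $2+O(h^2)$, which justifies the inversions. For $\lambda>0$, the matrices $B_2$ and $B_3$ are both nonsingular, and hence so is $T_2$.

At $\lambda=0$, the vectors $g_2,g_3,g_4$ are $O(h)$. The mutual distances of $0,x_2,x_3,x_4$ exceed $1/2$, except that $\|x_2-x_4\|$ is about $h$. For this pair the table gives $g_2-g_4=O(h^2)$. Hence the data at $x_2,x_3,x_4$ are admissible for small $h$.

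*Step 2: a route back to $S$.* Start from the value of $B_4$ at $\lambda=0$. The chain $(3e_1,2e_1)$ has factor $\operatorname{diag}(3,1)$. Its values $g_i$ are $O(h)$, so it is admissible. It carries $B_4$ to a matrix whose scaled columns are

$$b=(1,2/3)+O(h^2),\qquad a=(1,1)+O(h^2).$$

We must change these to $e_1$ and $(1,1)$.

Suppose that $|\tilde B_{11}-1|\le\delta/2$, that all $|\tilde B_{ij}|\le2$, and that $h<\delta/12$. Then $v=(1,h\psi)$ is good for $B$ whenever $|\psi|\le\delta/8$, because $\|(B-I)v\|\le3\delta/4+3h$. With $t=\delta/10$ and $\ell=t\psi/(1+t)$ we have

$$(I+tve_1^T)\begin{pmatrix}\frac1{1+t}&0\\0&1\end{pmatrix}=\begin{pmatrix}1&0\\h\ell&1\end{pmatrix},\qquad\begin{pmatrix}\frac1{1+t}&0\\0&1\end{pmatrix}(I+te_1v^T)=\begin{pmatrix}1&h\ell\\0&1\end{pmatrix}.$$

If at the outset $|\tilde B_{11}-1|\le\delta/4$ and all $|\tilde B_{ij}|\le3/2$, then each of these products consists of two moves. Thus, for $|\ell|\le\delta^2/100$, each of the following operations on $\tilde B$ takes at most two moves:

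1. multiply the first column by $1+\ell$;
2. add $\ell$ times the second column to the first;
3. add $h^2\ell$ times the first column to the second.

Write $(1,1)-a=h^2(pb+qe_1)$, where $p$ and $q$ are $O(1)$. First add $h^2pb$ to the second column, using the third operation $O(\delta^{-2})$ times.

Next move the first column from $b$ to $e_1$ along the segment between them, in $O(\delta^{-2})$ equal increments. On this segment the determinant of $\tilde B$ exceeds $1/4$. Each increment is therefore a combination of the two columns with coefficients at most $\delta^2/100$, and is produced by the first two operations.

Finally add $h^2qe_1$ to the second column, using the third operation $O(\delta^{-2})$ times. The required bounds on $\tilde B$ hold throughout if $h$ is small, and the route ends exactly at $S$.

Fix such an $h$. Since $e_1$ is good for $S$, Lemma 5.3 gives a regular admissible chain $Y$, with $m=O(\delta^{-2})$ points, that carries $B_4$ to $S$.

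*Step 3: closing the cycle.* Let $N=m+5$, and repeat periodically the list

$$x_0,\ x_1,\ x_2,\ x_3,\ x_4,\ \lambda y_1,\dots,\lambda y_m.$$

By (S1), $B_N$ is a smooth function of $(\lambda,Y)$ that equals $B_4W(Y)$ at $\lambda=0$. Since $Y$ is regular and $B_4$ is nonsingular, the implicit function theorem gives $Y(\lambda)=Y+O(\lambda)$ for which $B_N=S=B_0$. The matrices and the values $f_k$ are then periodic.

The data form three groups, at the scales $1$, $\lambda$ and $\lambda^2$. By (S2) they are admissible for small $\lambda>0$. Each ball in Lemma 5.1 meets at most three dyadic shells, so at most $3N$ of the $\omega_j$ are nonzero. This proves (a).

*Step 4: starting from $I$.* Every matrix on the segment from $I$ to $S$ is nonsingular and fixes $e_1$. By Lemmas 5.4 and 5.3, there is a regular admissible chain $Z$ that carries $I$ to $S$.

Keep the cycle fixed, precede it by $\mu^{-1}Z$, and start with the matrix $I$. As in (S1), the matrix on arrival at the first point of the cycle is smooth in $(\mu,Z)$ and equals $W(Z)$ at $\mu=0$. For small $\mu>0$, a small perturbation of $Z$ makes it exactly $S$. The data are admissible by (S2), and Lemma 5.1 gives $F'=I$ at the starting point. This proves (b). ∎

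Part (a) shows that the order $\epsilon^{-2}$ in Theorem 4.3 is attained. Since $\omega_j\le\epsilon$, it also gives

$$\Omega^2\le C,\qquad\sum_j\omega_j^p\le C\epsilon^{p-2}.$$

Thus the bound on $\Omega$ in Theorem 4.1 cannot be replaced by a sufficiently large constant, however small the Lipschitz constant of $g$ may be. Nor can it be replaced by any positive bound on $\sum\omega_j^p$ with $p>2$.

The long step in this example violates (2.3) when $\lambda$ is small. In three dimensions it can be taken at right angles to the preceding step, and then the determinant does not change.

**THEOREM 6.2.** *Let $n\ge3$ and $\epsilon,\sigma\in(0,1)$. There are a $C^\infty$ mapping $F$ with $F(0)=0$ and $\|F'(x)-I\|\le\epsilon$ for all $x$, a point $x_0$, and a nonsingular $B_0$, such that the unmodified method satisfies (2.3) at every step and $\|x_k\|\to\infty$. In particular, the method with Powell's safeguard diverges.*

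*Proof.* As before, it suffices to take $n=3$. Choose $\eta\le\epsilon/3$ so small that $1+2\delta<1/\sigma$. Let $t=\delta/2$, let $h>0$ be small, and put

$$P=\begin{pmatrix}1&0&0\\0&1&1/h\\0&0&0\end{pmatrix},\qquad z=(0,1,-h),$$

so that $Pz=0$. We first apply (5.1) with the singular initial matrix $P$.

Let $\rho=\lambda^5$, $x_0=\rho(e_1+te_2)$ and $x_1=\rho te_2$. For $k=2,\dots,5$ let $x_k=(0,\xi_k,h\zeta_k)$, where

$$(\xi_k,\zeta_k)=(1,-1),\quad(-1,2),\quad(2,-\tfrac92),\quad(-\tfrac2{11},\tfrac9{22}).$$

Follow these points by $\lambda y_1,\dots,\lambda y_m$, where the chain $Y$ will be chosen below. Put $N=m+6$ and continue by $x_{k+N}=\lambda^{-3}x_k$. The factors then have period $N$, and $\|x_k\|\to\infty$.

Since $s_0=-\rho e_1$ is orthogonal to $s_1=z-\rho te_2$, we have $\det T_0=1$ and $T_0^{-1}=I+s_1e_1^T/\rho$. Hence

$$B_1=P-te_2e_1^T,\qquad g_0=-\rho te_2,\qquad g_1=0,$$

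and the data at $x_0$ and $x_1$ are admissible.

Now set $\lambda=0$, so that $x_1=x_6=0$. The steps $s_1,\dots,s_5$ are orthogonal to $e_1$, and only the second row of $B_k$ changes. Write this row as $(-t,\mu_k,\nu_k/h)$. As in (6.1), we find that up to $O(h^2)$,

$$\nu_k=1,\qquad\mu_1,\dots,\mu_5=1,\ 2,\ \tfrac52,\ \tfrac{19}6,\ \tfrac{13}4,\qquad f_k=\xi_ke_2\quad(2\le k\le5),$$

$$\det T_1,\dots,\det T_4=-1,\ -\tfrac12,\ \tfrac3{11},\ \tfrac{11}{12}.$$

The $\xi_k$ are distinct and nonzero, and $g_k=O(h)$. Fix $h$ so small that the data at $x_2,\dots,x_5$ are admissible, and that the four determinants have modulus less than $1/\sigma$ and positive product.

The matrix $J=T_1^{-1}\cdots T_4^{-1}$ has the form $\operatorname{diag}(1,J')$ with $\det J'>0$. Let

$$W_*=I+te_2e_1^T-\tfrac12ze_2^T.$$

Then $B_1W_*=P$ and $\det W_*=1/2$. The $2\times2$ matrices with positive determinant form a path-connected set. We can therefore join $J$ to $W_*$ by a path of nonsingular matrices $W(\tau)$ with first row $e_1^T$ and first column $e_1+\tau te_2$. Along this path,

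$$\|B_1W(\tau)e_1-e_1\|\le t<\delta.$$

By Lemmas 5.4 and 5.3 there is a regular chain $Y$, admissible for $B_1J$, with $JW(Y)=W_*$. Its factors have determinants within $2\delta$ of one.

By (S1) and the implicit function theorem, for small $\lambda>0$ we can perturb $Y$ so that $T_1^{-1}\cdots T_{N-1}^{-1}=W_*$ exactly. Then $M=T_0^{-1}W_*$ satisfies

$$PM=P,\qquad\det M=1/2.$$

The groups of points lie at the scales $\lambda^{5-3j}$, $\lambda^{-3j}$ and $\lambda^{1-3j}$, $j\ge0$, which are all distinct. By (S2) we can fix $\lambda$ so that all the quotients in (5.3) are bounded by a number less than $\eta$. We can also arrange that $|\det T_k|\le1/\sigma$ for all $k$.

It remains to make the initial matrix nonsingular. The two nonzero rows of $P$ are left eigenvectors of $M$ with eigenvalue one. Hence there is a row vector $\ell$, independent of them, with $\ell M=\ell/2$. Take $B_0=P+\kappa e_3\ell$ with $\kappa>0$. This matrix is nonsingular, and

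$$B_{jN}=P+2^{-j}\kappa e_3\ell.$$

Each $f_k$ therefore changes by $O(\kappa\|x_k\|)$, uniformly in $k$. The distance between any two of the points is at least a fixed multiple of the larger of their norms. Thus the data remain admissible for small $\kappa$, and Lemma 5.1 supplies $F$. Finally, $\det B_{k+1}=\det B_k/\det T_k$, which gives (2.3). ∎

## 7. Powell's Symmetric Version of Broyden's Method

With $u=s_k/\|s_k\|$ and $v=(y_k-B_ks_k)/\|s_k\|$, Powell's [15] symmetric update is

$$B_{k+1}=B_k+\theta_k(vu^T+uv^T)-\theta_k^2\langle v,u\rangle uu^T.\tag{7.1}$$

The next result extends Theorem 6.2 of [13] to nonlinear mappings.

**THEOREM 7.1.** *Let $F$ have the form (2.4), with $A$ symmetric and*

$$\Omega\le\frac{1-\hat\theta}{30\,\|A\|\|A^{-1}\|}.$$

*Then the iteration $x_{k+1}=x_k-B_k^{-1}F(x_k)$, with (7.1) and (2.2), converges $Q$-superlinearly to $x^*$ from every $x_0$ and every symmetric nonsingular $B_0$.*

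*Proof.* Take $x^*=0$. Let $E_k=B_k-A$ and $w=(y_k-As_k)/\|s_k\|$, so that $v=w-E_ku$. Split $v=v'+v''$ and $w=w'+w''$ into components orthogonal and parallel to $u$. Then

$$E_{k+1}=E_k+\theta_k(v'u^T+uv'^T)+\bar\theta_kv''u^T,\qquad\bar\theta_k=\theta_k(2-\theta_k),$$

and $|\bar\theta_k-1|\le\hat\theta$. It follows that

$$\|E_{k+1}\|_F^2-\|E_k\|_F^2=2\big[2\theta_k\langle w',v'\rangle-\theta_k(2-\theta_k)\|v'\|^2\big]+\big[2\bar\theta_k\langle w'',v''\rangle-\bar\theta_k(2-\bar\theta_k)\|v''\|^2\big].$$

By (2.7), the right side is at most $\tfrac12(1-\hat\theta^2)(2K^2\|w\|^2-\|v\|^2)$.

Since $\|v\|\ge r_k/\|A^{-1}\|$ and $\|w\|\le\|A\|d_k$, the sums in (2.6) remain bounded above when $K$ is replaced by $K'=\sqrt2\,\|A\|\|A^{-1}\|K$. We have $K'\Omega\le1/10$ and $\Omega\le1/20$, so the proof of Theorem 4.1 applies with $K'$ in place of $K$. ∎

## 8. Concluding Remarks

A step that fails to halve the error uses up a fixed amount of $\|B_k-I\|_F^2$, while a halving step at scale $2^j$ can restore an amount of order $\omega_j^2$. Global convergence is decided by whether one descent through the scales can pay for one return. Theorem 4.1 shows that it cannot when $\Omega$ is small. Theorem 6.1 shows that in the plane it can, once $\Omega$ exceeds an absolute constant.

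The examples of Section 6 range over very many scales, and we have not shown that the failure persists under perturbations of $x_0$ and $B_0$. We have also not decided whether Theorem 6.2 holds for $n=2$, or whether the symmetric method has cycles like those of Theorem 6.1.
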